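\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\eff}{\mathrm{eff}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\textbf{Lipschitz bounds for $p$-harmonic descent directions,\\ uniformly in the order and the mesh}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the vector-valued $p$-Laplace problem with Neumann data that defines $p$-harmonic descent directions in shape optimization.
For $C^{1,\alpha}$ shapes and H\"older continuous shape gradients of arbitrary sign, we prove that its solution satisfies $\|\nabla v_p\|_\infty^{p-1}\le Cp^\kappa$ for all $p\ge2$.
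The same bound holds for the finite element solution, independently of the mesh size.
Consequently, the normalized direction attains the fraction $1-O(\log p/p)$ of the steepest descent in $W^{1,\infty}$, and the order does not have to grow when the mesh is refined.
We show that this rate is optimal and that the bound fails at reentrant corners.
\end{abstract}

\section{Introduction}

A descent method for a shape functional $J$ replaces a domain $\Omega\subset\R^d$ by $(\mathrm{id}+tv)(\Omega)$, where $J'(\Omega)v<0$.
The Lipschitz constant of $v$ limits the step size $t$ and controls the distortion of the mesh.
Suppose that only a part $\Gamma$ of the boundary may move and that
\[
-J'(\Omega)v=\ell(v):=\int_\Omega f\cdot v\,\mathrm{d}x+\int_\Gamma h\cdot v\,\mathrm{d}\Gamma .
\]
Let $\U^p$ be the space of $W^{1,p}$ fields vanishing on $\partial\Omega\setminus\Gamma$, and let $\U$ be either $\U^p$ or a finite element subspace.
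Matrices carry the Frobenius norm $|\cdot|$.
The best possible decrease per unit of distortion is
\begin{equation}\label{eq:steepest}
\Sl=\sup\{\ell(v):\ v\in\U,\ \|\nabla v\|_\infty\le1\}.
\end{equation}
The $p$-harmonic approach \cite{DHH,Mueller} avoids this nonsmooth problem and uses, for some $2\le p<\infty$, the direction
\begin{equation}\label{eq:vp}
v_p=\underset{v\in\U}{\arg\min}\ J_p(v),\qquad J_p(v)=\frac1p\int_\Omega|\nabla v|^p\,\mathrm{d}x-\ell(v).
\end{equation}

\noindent Wyschka and Siebenborn \cite{WS} computed such directions up to $p=25$ and observed that the deformed meshes improve with $p$.
They also found that high orders can remain visibly different from the limit, and they left the solution of \eqref{eq:steepest} for future research.
For a descent method, the relevant measure of this difference is the efficiency
\begin{equation}\label{eq:eff}
\eff_p=\frac{\ell(v_p)}{\Sl\,\|\nabla v_p\|_\infty}\in[0,1].
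\end{equation}
Uniform limits of $v_p$ are known to solve \eqref{eq:steepest}, see \cite{IL,GMPR} for the scalar case.
This gives no bound on $\|\nabla v_p\|_\infty$, so it does not even show that $\eff_p>0$.
On a mesh of size $\delta$, the inverse estimate gives $\eff_p\ge(c\delta^d)^{1/p}$, which tends to zero under refinement for every fixed $p$.\\

\noindent We prove that
\[
\|\nabla v_p\|_\infty\le1+O\Big(\frac{\log p}{p}\Big)\qquad\text{and}\qquad \eff_p\ge1-O\Big(\frac{\log p}{p}\Big),
\]
both for the exact solution and, uniformly in $\delta$, for the finite element solution.
The rate is optimal in both estimates.\\

\noindent The closest earlier results are the following.
For scalar equations, Evans and Gangbo \cite{EG} bounded $|\nabla v_p|^p$ uniformly in $p$ for a compactly supported Lipschitz source in a large ball.
The convergence $\|\nabla v_p\|_\infty\to1$ for the torsion problem is treated in \cite{BBM}, and uniform interior estimates appear in \cite{Uniform}.
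For fixed $p$, boundary regularity of scalar Neumann problems is well understood \cite{Lieberman,Antonini}.
For systems and fixed $p$, Cianchi and Maz'ya \cite{CM} proved global Lipschitz bounds under homogeneous boundary conditions, and the recent preprint \cite{Boundary} treats inhomogeneous Dirichlet data.
We have not found a Lipschitz bound for the system with inhomogeneous Neumann data, even for fixed $p>2$.
For finite elements, $W^{1,\infty}$ bounds are classical when $p=2$ \cite{RS,Dolzmann}, while the lack of discrete regularity estimates for the $p$-Laplacian is pointed out in \cite[Sec.~6.1]{BDS}.\\

\noindent Section~\ref{sec:flat} studies the problem with a flat boundary and constant data, with all constants polynomial in $p$.
Section~\ref{sec:main} derives the Lipschitz bound.
Section~\ref{sec:infty} contains the consequences for \eqref{eq:steepest} and the counterexamples, and section~\ref{sec:conclusion} lists what remains open.

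\section{High-order estimates on flat domains}\label{sec:flat}

The interior theory of Uhlenbeck \cite{Uhlenbeck} rests on the fact that $|\nabla z|^p$ is a subsolution of a linear equation when $z$ is $p$-harmonic.
Inhomogeneous Neumann data destroy this property at the boundary.
We use the classical alternative that the gradient either decreases or is almost constant \cite{Uhlenbeck,DiBenedetto}, and we treat the data as a perturbation where the gradient is large, in the spirit of \cite{CE}.
The linear equation has ellipticity ratio $p$, so its Harnack constant is exponential in $\sqrt p$.
The main new step is lemma~\ref{lem:rigid}, which proves the alternative with polynomial constants.\\

\noindent Let $d\ge2$, $p\ge2$, and let all fields take values in $\R^N$.
A constant is called \emph{polynomial} if it is at most $Cp^\kappa$, and $a\lesssim b$ means $a\le Pb$ with $P$ polynomial.
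In this section $C$ and $\kappa$ depend only on $d$ and $N$.
We write $B_r$ for balls centered at $0$ and $B_r^+=B_r\cap\{x_d>0\}$.
The norm $\|W\|_r$ is the root mean square of $W$ over $B_r$ or $B_r^+$, according to the context.
Finally,
\[
A(\xi)=|\xi|^{p-2}\xi,\qquad V(\xi)=|\xi|^{(p-2)/2}\xi .
\]

\begin{lemma}\label{lem:alg}
Let $\xi,\zeta\in\R^{N\times d}$, $m=\max\{|\xi|,|\zeta|\}$ and $\Delta=|V(\xi)-V(\zeta)|$. Then
\begin{enumerate}
\item[(i)] $\frac12m^{(p-2)/2}|\xi-\zeta|\le\Delta\lesssim m^{(p-2)/2}|\xi-\zeta|$, and in particular $|\xi-\zeta|\le2+2\Delta$;
\item[(ii)] $(A(\xi)-A(\zeta)):(\xi-\zeta)\ge\frac12m^{p-2}|\xi-\zeta|^2$ and $|A(\xi)-A(\zeta)|\lesssim m^{p-2}|\xi-\zeta|$;
\item[(iii)] $\Delta^2\lesssim\frac1p|\xi|^p-\frac1p|\zeta|^p-A(\zeta):(\xi-\zeta)$;
\item[(iv)] if $|\zeta|=1$, then $|G(\xi)-G(\zeta)-DG(\zeta)(\xi-\zeta)|\lesssim\Delta^2$ for $G=A$ and $G=V$.
\end{enumerate}
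\end{lemma}

\begin{proof}
For $s\ge0$ the derivative of $|\xi|^s\xi$ has norm $(s+1)|\xi|^s$, and
\[
(|\xi|^s\xi-|\zeta|^s\zeta):(\xi-\zeta)=\tfrac12(|\xi|^s+|\zeta|^s)|\xi-\zeta|^2+\tfrac12(|\xi|^s-|\zeta|^s)(|\xi|^2-|\zeta|^2).
\]
This gives (i) and (ii).
The right side of (iii) is at least $|\xi-\zeta|^2\int_0^1(1-t)|\zeta+t(\xi-\zeta)|^{p-2}\,\mathrm{d}t$.
On an interval of length $1/(2p)$ we have $|\zeta+t(\xi-\zeta)|\ge(1-1/p)m$, so (iii) follows from (i).
If $|\xi-\zeta|\le1/p$, then (iv) follows from Taylor's formula and $|\xi-\zeta|\le2\Delta$.
Otherwise $\Delta\ge1/(2p)$, and each term on the left of (iv) is $\lesssim1+|V(\xi)|^2\lesssim\Delta^2$.
\end{proof}

\noindent Let $z\in W^{1,p}(B_1)$ be $p$-harmonic, that is, a weak solution of $\dv A(\nabla z)=0$.
By \cite{Uhlenbeck}, $\nabla z$ is locally H\"older continuous and $V(\nabla z)\in W^{1,2}_{\rm loc}$.
Hence $z$ is smooth where $\nabla z\ne0$. Put
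\[
u=|\nabla z|^p,\qquad a=I+(p-2)\frac{\nabla z^\intercal\nabla z}{|\nabla z|^2},
\]
with $a=I$ where $u=0$. Then $I\le a\le pI$.
On $\{u>0\}$ the $i$-th component of $a\nabla u$ is $p\sum_k\partial_k(|\nabla z|^{p-2}\partial_iz)\cdot\partial_kz$.
Therefore
\[
\dv(a\nabla u)=p\sum_k\partial_kA(\nabla z):\partial_k\nabla z\ge p|\nabla z|^{p-2}|D^2z|^2 .
\]
Let $k>0$ and let $\varphi\ge0$ be a $W^{1,2}$ function with compact support.
Testing with $\varphi\min\{(u-k)_+/t,1\}$ and letting $t\to0$ gives
\begin{equation}\label{eq:bochner}
\int a\nabla(u-k)_+\cdot\nabla\varphi+p\int_{\{u>k\}}|\nabla z|^{p-2}|D^2z|^2\varphi\le0 .
\end{equation}

\begin{lemma}\label{lem:sup}
There is a polynomial $K_1\ge1$ such that, for all $k\ge0$ and $r\le1$,
\begin{equation}\label{eq:sup}
\sup_{B_{r/2}}(u-k)_+\le\frac{K_1}{|B_r|}\int_{B_r}(u-k)_+,\qquad
\sup_{B_{r/2}}|V(\nabla z)|\le k+K_1\|(|V(\nabla z)|-k)_+\|_r .
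\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:bochner}, $(u-k)_+$ is a subsolution, and the first estimate is Moser's local bound \cite[Thm.~8.17]{GT}.
The ellipticity ratio enters Moser's iteration only as a factor in the Caccioppoli inequality, so the $L^2$--$L^\infty$ constant is polynomial.
The usual interpolation from $L^2$ to $L^1$ squares this constant.
For the second estimate let $E=\|(|V(\nabla z)|-k)_+\|_r$.
The first estimate at the level $k^2$ gives $\sup u\le k^2+K_1(2kE+E^2)\le(k+K_1E)^2$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $\rho=1/(32\sqrt p)$ and $\varepsilon>0$.
If $u\le1$ in $B_{1/2}$ and $\sup_{B_\rho}u\ge1-\varepsilon$, then there is a matrix $c$ with $|c|\le1$ and
$\|V(\nabla z)-c\|_\rho\lesssim\varepsilon^{1/12}$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1/128$.
The idea is to restrict the equation to a set on which $\nabla z$, and hence $a$, is almost constant.

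\emph{Step 1: a direction.}
By \eqref{eq:sup} with $k=1-2\varepsilon$, the set $\{u>1-2\varepsilon\}\cap B_{2\rho}$ has measure $\gtrsim1$.
On this set $\nabla z$ lies within $1/(32p)$ of the unit sphere, which is covered by polynomially many balls of radius $1/(32p)$ centered on it.
Thus there is a unit matrix $\zeta$ such that
\[
Z=\{u>1-2\varepsilon\}\cap\{|\nabla z-\zeta|\le1/(16p)\}\cap B_{2\rho}
\]
satisfies $|Z|\gtrsim1$. Set
\[
\chi=\min\{1,(2-16p|\nabla z-\zeta|)_+\},\qquad a_0=I+(p-2)\zeta^\intercal\zeta .
\]
The function $\chi$ is locally Lipschitz and equals $1$ on $Z$.
Where $\chi>0$, the operator norm of $a-a_0$ is at most $1/2$.
Define $\tilde a=a$ on $\{\chi>0\}$ and $\tilde a=a_0$ elsewhere.
Then $\frac12a_0\le\tilde a\le\frac32a_0$.

\emph{Step 2: an approximate supersolution.}
For $0<\lambda<1$ the subsolution $Y=(u-1+\lambda)_+/\lambda$ takes values in $[0,1]$ on $B_{1/2}$.
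The Caccioppoli inequality gives $\|\nabla Y\|_{L^2(B_{3/8})}\lesssim1$.
Using a cutoff function in \eqref{eq:bochner}, we obtain
\begin{equation}\label{eq:hess}
\int_{B_{1/4}\cap\{u>1-\lambda\}}|\nabla z|^{p-2}|D^2z|^2\lesssim\lambda .
\end{equation}
Both $|\nabla\chi|^2$ and $|\nabla V(\nabla z)|^2$ are $\lesssim|\nabla z|^{p-2}|D^2z|^2$.
Now fix $\lambda=\varepsilon^{2/3}$ and put $U=1-\chi Y$.
Then $0\le U\le1$, $U\le2\varepsilon^{1/3}$ on $Z$, and $\tilde a\nabla U=a\nabla U$ almost everywhere.
For bounded $\varphi\ge0$ in $W^{1,2}_0(B_{1/4})$, \eqref{eq:bochner} and \eqref{eq:hess} give
\begin{equation}\label{eq:super}
\begin{aligned}
\int\tilde a\nabla U\cdot\nabla\varphi
&=-\int a\nabla Y\cdot\nabla(\chi\varphi)+\int\varphi\,a\nabla Y\cdot\nabla\chi-\int Ya\nabla\chi\cdot\nabla\varphi\\
&\ge-P\varepsilon^{1/3}\big(\|\varphi\|_{L^\infty}+\|\nabla\varphi\|_{L^2}\big)
\end{aligned}
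\end{equation}
with $P$ polynomial.

\emph{Step 3: a test function.}
The ellipsoids $\mathcal E_t=a_0^{1/2}B_t$ satisfy $B_t\subset\mathcal E_t\subset B_{\sqrt p\,t}$, so $\mathcal E_{8\rho}\subset B_{1/4}$.
For $T\subset B_{2\rho}$ let $G_T\in W^{1,2}_0(\mathcal E_{8\rho})$ solve $-\dv(\tilde a\nabla G_T)=1_T$.
Then $0\le G_T\lesssim1$ and $\|\nabla G_T\|_{L^2}\lesssim1$.
Testing with a cutoff function equal to $1$ on $B_{2\rho}$ shows
\[
|Z|^2\lesssim\int\tilde a\nabla G_Z\cdot\nabla G_Z=\int_ZG_Z .
\]
In the variable $a_0^{-1/2}x$, the coefficient $\tilde a$ has ellipticity ratio at most $3$.
The weak Harnack inequality \cite[Thm.~8.18]{GT} therefore bounds the mean of $G_Z$ over $\mathcal E_{4\rho}$ by $C(d)\inf_{\mathcal E_{2\rho}}G_Z$.
Hence $G_Z\gtrsim1$ on $B_{2\rho}$.

Choose $\mu\in(0,1]$ with $\mu\gtrsim1$ such that $\varphi=G_Z-\mu G_{B_\rho}$ is positive on $B_{2\rho}$.
Testing the equation of $\varphi$ with its negative part shows that $\varphi\ge0$ everywhere.
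Testing it with $U\min\{\varphi/t,1\}$ and letting $t\to0$ yields
\[
\int\tilde a\nabla\varphi\cdot\nabla U\le\int_ZU-\mu\int_{B_\rho}U .
\]
Together with \eqref{eq:super}, this gives $\int_{B_\rho}U\lesssim\varepsilon^{1/3}$.
In particular $|\{Y=0\}\cap B_\rho|\lesssim\varepsilon^{1/3}$.

\emph{Step 4: conclusion.}
Letting $\lambda\to1$ in \eqref{eq:hess} gives $\|\nabla V(\nabla z)\|_{L^2(B_{1/4})}\lesssim1$.
We use this bound on $\{Y=0\}$ and \eqref{eq:hess} on $\{Y>0\}$, and get
$\int_{B_\rho}|\nabla V(\nabla z)|\lesssim\varepsilon^{1/6}$.
Let $c$ be the mean of $V(\nabla z)$ over $B_\rho$.
The Poincar\'e inequality in $L^1$ and $|V(\nabla z)|\le1$ prove the claim.
\end{proof}

\noindent We turn to the boundary. Call $z\in W^{1,p}(B_1^+)$ a \emph{flat solution} with datum $F_0\in\R^{N\times d}$ if
\begin{equation}\label{eq:flat}
\int_{B_1^+}(A(\nabla z)-F_0):\nabla\varphi=0
\end{equation}
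for all $\varphi\in W^{1,p}(B_1^+)$ vanishing on the spherical part of the boundary.
This is the $p$-Laplace system with the constant Neumann datum $-F_0e_d$.

\begin{lemma}\label{lem:lin}
There are $\theta\in(0,\rho]$ and $K\ge1$, with $1/\theta$ and $K$ polynomial, such that the following holds for every flat solution $z$.
If $E=\|V(\nabla z)-c\|_1\le|c|/K$ for some matrix $c$, then there is a matrix $c'$ with
\[
|c'-c|\le KE,\qquad\|V(\nabla z)-c'\|_\theta\le E/2 .
\]
\end{lemma}

\begin{proof}
We may assume $E>0$ and, by homogeneity, $|c|=1$. Then $V(c)=c$. Put $W=V(\nabla z)-c$.

\emph{Step 1: second derivatives.}
Let $k<d$, $\Delta_sz=z(\cdot+se_k)-z$ and $m=\max\{|\nabla z|,|\nabla z(\cdot+se_k)|\}$.
Let $\psi\in C_c^\infty(B_1)$ equal $1$ on $B_{1/2}$.
Subtract \eqref{eq:flat} from its translate, so that $F_0$ cancels, and test with $\psi^2(\Delta_sz-s\,ce_k)$.
By lemma~\ref{lem:alg}(ii),
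\[
\int\psi^2m^{p-2}|\Delta_s\nabla z|^2\lesssim\int|\nabla\psi|^2m^{p-2}|\Delta_sz-s\,ce_k|^2 .
\]
Divide by $s^2$ and let $s\to0$. Fatou's lemma and lemma~\ref{lem:alg}(i) give
\[
\int_{\{\nabla z\ne0\}}\psi^2|\nabla z|^{p-2}|\nabla\partial_kz|^2\lesssim E^2 .
\]
On $\{\nabla z\neq0\}$, divide the system by $|\nabla z|^{p-2}$.
The coefficient of $\partial_d^2z$ is then a symmetric matrix $\ge I$, and all coefficients are $O(p)$.
Thus $|\partial_d^2z|\lesssim\sum_{k<d}|\nabla\partial_kz|$, and we obtain
$\|W\|_{W^{1,2}(B_{1/2}^+)}\lesssim E$.

\emph{Step 2: linearization.}
Put $y=z-cx$. By lemma~\ref{lem:alg}, $|\nabla y|\le2|W|$ and
\[
A(\nabla z)=A(c)+DA(c)\nabla y+R,\qquad W=DV(c)\nabla y+R',\qquad|R|+|R'|\lesssim|W|^2 .
\]
Let the subscript $t$ denote mollification in $x'=(x_1,\dots,x_{d-1})$ at the scale $t=E^{1/d}/8$.
By the trace inequality, the integral of $|W|^2$ over each slice $\{|x'|<3/8,\ x_d=s\}$ with $0<s<1/4$ is $\lesssim E^2$.
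Hence, on $B_{1/4}^+$,
\[
|R_t|+|R'_t|\lesssim t^{1-d}E^2\lesssim E^{1+1/d},\qquad\|W-W_t\|_{1/4}\lesssim tE\le E^{1+1/d}.
\]
Let $\hat y$ agree with $y_t$ on the spherical boundary of $B_{1/4}^+$ and solve
\[
\int_{B_{1/4}^+}(A(c)+DA(c)\nabla\hat y-F_0):\nabla\varphi=0
\]
for all $\varphi$ vanishing there.
The function $y_t$ solves the same equation with the additional term $R_t$.
Since $DA(c)\ge I$, we have $\|\nabla(y_t-\hat y)\|_{1/4}\le\|R_t\|_{1/4}$. It follows that
\[
\|W-DV(c)\nabla\hat y\|_{1/4}\lesssim E^{1+1/d},\qquad\|\nabla\hat y\|_{1/4}\lesssim E .
\]
Tangential derivatives of $\hat y$ solve the homogeneous problem and satisfy the Caccioppoli inequality.
The remaining derivatives are recovered from the system, as in step 1.
A number of such steps depending only on $d$, followed by the Sobolev embedding, gives $|\nabla\hat y|+|D^2\hat y|\lesssim E$ on $B_{1/8}^+$.

Set $c'=c+DV(c)\nabla\hat y(0)$. There is a polynomial $P$ such that, for all $\theta\le1/8$,
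\[
|c'-c|\le PE,\qquad\|V(\nabla z)-c'\|_\theta\le P(\theta+\theta^{-d/2}E^{1/d})E .
\]
Choose $\theta=\min\{\rho,1/(4P)\}$ and then $K\ge P$ with $P\theta^{-d/2}K^{-1/d}\le1/4$.
\end{proof}

\noindent The three lemmas combine into one quantity that does not grow from one scale to the next.
With $K_2=2K_1+2K$, define
\[
\Lambda_1(W,r)=\min_{k\ge0}\big(k+K_1\|(|W|-k)_+\|_r\big),\qquad
\Lambda_2(W,r)=\min_{c}\big(|c|+K_2\|W-c\|_r\big),
\]
and $\Lambda=\min\{2\Lambda_1,\Lambda_2\}$.
Directly from the definitions, $\Lambda_1(W,r)\le\sup|W|$, and both $\Lambda_*=\Lambda$ and $\Lambda_*=\Lambda_1$ satisfy
\begin{equation}\label{eq:lam}
\|W\|_r\le\Lambda_*(W,r)\le K_2\|W\|_r,\qquad|\Lambda_*(W,r)-\Lambda_*(W',r)|\le K_2\|W-W'\|_r .
\end{equation}

\begin{lemma}\label{lem:mono}
If $z$ is $p$-harmonic in $B_1$, then $\Lambda_1(V(\nabla z),\theta)\le\Lambda_1(V(\nabla z),1)$.
There is a polynomial $K_3\ge1$ such that every flat solution with $|F_0|\le1$ satisfies
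\[
\Lambda(V(\nabla z),\theta)\le\max\{\Lambda(V(\nabla z),1),K_3\}.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:sup}. For the second, write $W=V(\nabla z)$.

Suppose first that $\Lambda_2(W,1)\le2\Lambda_1(W,1)$.
Let $c$ attain $\Lambda_2(W,1)$ and put $E=\|W-c\|_1$.
Then $|c|+K_2E\le2|c|+2K_1E$, so $E\le|c|/K$.
Lemma~\ref{lem:lin} gives
\[
\Lambda_2(W,\theta)\le|c|+KE+K_2E/2\le\Lambda_2(W,1)=\Lambda(W,1).
\]

Otherwise $\Lambda(W,1)=2\Lambda_1(W,1)$.
Let $\bar z$ be the flat solution with datum $0$ that agrees with $z$ on the spherical boundary, and put $\bar W=V(\nabla\bar z)$.
Testing both equations with $z-\bar z$ and using lemma~\ref{lem:alg}(i),(ii), we get $\|W-\bar W\|_1^2\lesssim1+\|W-\bar W\|_1$.
Thus $\|W-\bar W\|_1\lesssim1$.
The even reflection of $\bar z$ is $p$-harmonic in $B_1$, so \eqref{eq:sup} gives
\[
M:=\sup_{B_{1/2}^+}|\bar W|\le\Lambda_1(\bar W,1).
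\]
Let $0<\varepsilon\le1/2$.
If $|\bar W|^2\le(1-\varepsilon)M^2$ on $B_\rho^+$, then $2\Lambda_1(\bar W,\theta)\le(2-\varepsilon)M$.
If not, lemma~\ref{lem:rigid} gives $\Lambda_2(\bar W,\theta)\le(1+P\varepsilon^{1/12})M$ with $P$ polynomial.
Fix $\varepsilon$ with $P\varepsilon^{1/12}\le1/2$ and $1/\varepsilon$ polynomial.
In both cases $\Lambda(\bar W,\theta)\le(2-\varepsilon)M$. By \eqref{eq:lam},
\[
\Lambda(W,\theta)\le(2-\varepsilon)\Lambda_1(W,1)+P'\le\max\{2\Lambda_1(W,1),2P'/\varepsilon\}
\]
with $P'$ polynomial.
\end{proof}

\section{Lipschitz bounds for $p$-harmonic descent}\label{sec:main}

We now compare $v_p$ with flat solutions on shrinking balls.
In the discrete case the iteration stops slightly above the mesh size.
This is the large-scale regularity scheme of Avellaneda and Lin \cite{AL}.
A related argument for linear finite elements is given in \cite{Dolzmann}, and level set estimates are transferred from frozen problems in \cite{DM}.\\

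\noindent The continuous and discrete problems are treated together, by means of a parameter $\delta\in[0,1]$.
Fix $\alpha\in(0,1]$ and $L\ge1$, and assume the following.
\begin{enumerate}
\item[(A1)] $\Omega$ is a bounded domain with $|\Omega|\le L$. For each $x_0\in\partial\Omega$ there are Cartesian coordinates centered at $x_0$ in which $\Omega\cap B_{1/L}=\{x_d>\gamma(x')\}\cap B_{1/L}$. Here $\gamma$ is Lipschitz, $\gamma(0)=0$ and $|\nabla\gamma(x')|\le L(|x'|+\delta)^\alpha$.
\item[(A2)] $\Gamma$ is a union of components of $\partial\Omega$, and $\|\varphi\|_{L^1(\Omega)}+\|\varphi\|_{L^1(\Gamma)}\le L\|\nabla\varphi\|_{L^1(\Omega)}$ for all $\varphi\in\U^2$.
\item[(A3)] If $\delta=0$, then $\U=\U^p$. If $\delta>0$, then $\Omega$ is a polytope and $\U\subset\U^p$ is the space of piecewise linear Lagrange elements on a conforming triangulation. Each simplex has diameter at most $\delta$ and contains a ball of radius $\delta/L$.
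\end{enumerate}
For $\delta=0$, every bounded $C^{1,\alpha}$ domain with at least one fixed boundary component satisfies these conditions for some $L$.
An obstacle in a container is the typical example.
For $\delta>0$, the model case is a polytope interpolating such a domain.
The data are measured by
\[
\|\ell\|_\alpha=\|f\|_{L^\infty(\Omega)}+\sup_\Gamma|h|+\sup_{x\ne y\in\Gamma}\frac{|h(x)-h(y)|}{(|x-y|+\delta)^\alpha}.
\]
This norm allows the small jumps that the normal of the polytope produces in a discrete shape gradient.
From now on $C$ may depend on $d,N,\alpha,L$, and the exponents in polynomial constants on $d,N,\alpha$.
In the two lemmas below we assume $\|\ell\|_\alpha\le1$ and write $v=v_p$.\\

\noindent Let $R_0\le1/(3L)$ satisfy $L(3R_0)^\alpha\le1/p$.
Consider a point $x_0$ and a radius $R>0$ with $\delta\le R\le R_0$, such that either $x_0\in\partial\Omega$ or $B_R(x_0)\subset\Omega$.
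Take $x_0$ as the origin.
At a boundary point put $D_r=B_r^+$ and $\Psi(x)=(x',x_d+\gamma(x'))$.
The nearby boundary has slope at most $1/p$ and is either entirely free or entirely fixed.
At an interior point put $D_r=B_r$ and $\Psi=\mathrm{id}$.

Let $\tilde v=v\circ\Psi$.
The map $\Psi$ preserves volume, and both $\Psi$ and its inverse increase the distance to $0$ by a factor of at most $3/2$.
The change of variables alters $|\nabla v|^p$ by a factor in $[1/4,e]$.
On $D_r$ with $r\ge\delta$, this factor is $1+O(pr^\alpha)$.

For $\varphi\in\U^p$ vanishing outside $\Psi(D_r)$, integration by parts in $x_d$ gives
\begin{equation}\label{eq:F}
\ell(\varphi)=\int_{D_r}F:\nabla(\varphi\circ\Psi),\qquad
F(x)=-\Big(\tilde h(x')+\int_0^{x_d}f(\Psi(x',t))\,\mathrm{d}t\Big)\otimes e_d .
\end{equation}
If $x_0\in\Gamma$, then $\tilde h(x')=h(\Psi(x',0))\sqrt{1+|\nabla\gamma(x')|^2}$, and we set $F_0=-h(x_0)\otimes e_d$.
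Otherwise $\tilde h=0$, and we set $F_0=0$.
In all cases $|F_0|\le1$, and $|F-F_0|\le Cr^\alpha$ on $D_r$ for $\delta\le r\le R$.

The next lemma shows that the finite element solution is almost minimal among all Sobolev competitors.
A standard stability estimate for interpolation would lose a factor $C^p$, which we have to avoid.

\begin{lemma}\label{lem:almost}
Let $r>0$ with $16p^2\delta\le r\le\theta R$, and let $y\in\U^p$ agree with $v$ outside $B_{2r}$. Then
\[
J_p(v)\le J_p(y)+C(\delta/r)^{1/4}r^dM^p,\qquad M^p:=1+r^{-d}\int_{\Omega\cap B_{6r}}\big(|\nabla v|^p+|\nabla y|^p\big).
\]
\end{lemma}

\begin{proof}
For $\delta=0$ this is the minimality of $v$.
Let $\delta>0$ and $s=\sqrt{\delta r}$, so that $\delta/s=s/r\le1/(4p)$.
Define
\[
y_s(x)=\int y(x+s\xi)\,\omega(\xi)\,\mathrm{d}\xi ,
\]
where $\omega$ is a fixed smooth probability density supported in $B_{1/8}(e_d/2)$.
At the fixed boundary we instead extend $y$ by zero and take $\omega$ supported in $B_{1/8}(-e_d/2)$.
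In all cases $y_s$ is smooth on $\overline\Omega\cap B_{5r}$ and vanishes on the fixed boundary.

Let $0\le\psi\le1$ be supported in $B_{4r}$, equal to $1$ on $B_{3r}$, and satisfy $|D^j\psi|\le Cr^{-j}$ for $j=1,2$. Put
\[
w=y+\psi(y_s-y)=v+\psi(y_s-v),
\]
and let $Iw\in\U$ be the nodal interpolant. Outside $B_{5r}$ we have $Iw=w=y$.

Write $[g]=(r^{-d}\int_{\Omega\cap B_{5r}}|g|^p)^{1/p}$. Then $[y_s-y]\le sM$.
Hence $G=\psi\nabla y_s+(1-\psi)\nabla y$ satisfies $[\nabla w-G]\le C(s/r)M$.
Convexity, Jensen's inequality and $|\psi(x-s\xi)-\psi(x)|\le Cs/r$ give
\begin{equation}\label{eq:G}
[G]^p\le[\nabla y]^p+C(s/r)M^p .
\end{equation}

Next we estimate the interpolation error.
Let $g(x)=s^{-d}\int_{\Omega\cap B_{2s}(x)}|\nabla y|$, so that $[g]\le CM$.
Let $T$ be a simplex meeting the support of $\psi$, and let $x\in T$.
Then $\sup_T(|\nabla y_s|+s|D^2y_s|)\le Cg(x)$.
On $T$ the function $v$ is affine, and $v=y$ on $T$ if $T$ meets the support of $\nabla\psi$. Therefore
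\[
\sup_T|D^2w|\le C\Big(\frac{g(x)}s+\frac{|\nabla v(x)|}r+\frac{|y_s-y|(x)}{r^2}\Big).
\]
The elementwise interpolation estimates in $L^\infty$ now give $[\nabla(w-Iw)]\le C(\delta/s)M$ and $[w-Iw]\le C\delta M$.
Altogether,
\[
[\nabla Iw-G]\le C(s/r)M,\qquad[Iw-y]\le CsM,\qquad[\nabla(Iw-y)]\le CM .
\]
Since $s/r\le1/p$, the first bound and \eqref{eq:G} imply
\[
[\nabla Iw]^p\le[\nabla y]^p+Cp(s/r)M^p .
\]
The other two bounds, H\"older's inequality and the trace inequality $\int_\Gamma|\varphi|^2\le C\int_\Omega|\varphi||\nabla\varphi|$ for $\varphi=Iw-y$ give
$|\ell(Iw-y)|\le C(s/r)^{1/2}r^dM$.
The claim follows from $J_p(v)\le J_p(Iw)$ and $M\ge1$.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $r$ be as in lemma~\ref{lem:almost}. Let $z$ minimize
\[
J_0(z)=\int_{D_r}\Big(\frac1p|\nabla z|^p-F_0:\nabla z\Big)
\]
subject to $z=\tilde v$ on the spherical part of $\partial D_r$, and also on the flat part if $x_0\in\partial\Omega\setminus\Gamma$. Then
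\[
\|V(\nabla\tilde v)-V(\nabla z)\|_r\lesssim\big(r^{\alpha/2}+(\delta/r)^{1/8}\big)\big(1+\|V(\nabla\tilde v)\|_{r/\theta}\big).
\]
\end{lemma}

\begin{proof}
From $J_0(z)\le J_0(\tilde v)$, $|F_0|\le1$ and Young's inequality we get $\|V(\nabla z)\|_r^2\lesssim1+\|V(\nabla\tilde v)\|_r^2$.
Let $y=z\circ\Psi^{-1}$ on $\Psi(D_r)$ and $y=v$ elsewhere.
Since $\Omega\cap B_{6r}\subset\Psi(D_{r/\theta})$, the quantity in lemma~\ref{lem:almost} satisfies $M^p\lesssim1+\|V(\nabla\tilde v)\|_{r/\theta}^2$.
The change of variables, \eqref{eq:F} and lemma~\ref{lem:almost} give
\[
J_0(\tilde v)-J_0(z)\le J_p(v)-J_p(y)+Cr^\alpha r^dM^p\le C\big(r^\alpha+(\delta/r)^{1/4}\big)r^dM^p .
\]
By the Euler--Lagrange equation of $z$ and lemma~\ref{lem:alg}(iii), the left side is $\gtrsim r^d\|V(\nabla\tilde v)-V(\nabla z)\|_r^2$.
\end{proof}

\noindent We can now prove the main result.

\begin{theorem}\label{thm:main}
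Assume (A1)--(A3). There are $\kappa=\kappa(d,N,\alpha)$ and $C=C(d,N,\alpha,L)$ such that, for every $p\ge2$, the solution of \eqref{eq:vp} satisfies
\[
\|\nabla v_p\|_{L^\infty(\Omega)}\le\big(Cp^\kappa\|\ell\|_\alpha\big)^{1/(p-1)} .
\]
In particular, the bound does not depend on the mesh size $\delta$.
\end{theorem}

\begin{proof}
Multiplying the data by $\lambda>0$ multiplies $v_p$ by $\lambda^{1/(p-1)}$.
It is therefore enough to prove $|\nabla v|^p\lesssim1$ when $\|\ell\|_\alpha=1$.
From $\int|\nabla v|^p=\ell(v)\le L\|\nabla v\|_{L^1}$ and H\"older's inequality we get $\int_\Omega|\nabla v|^p\le L^3$. Put
\[
\Theta(x,r)=r^{-d}\int_{\Omega\cap B_r(x)}|\nabla v|^p .
\]
We claim that, for a suitable $R_0$ with $1/R_0$ polynomial, every pair $(x_0,R)$ as above satisfies
\begin{equation}\label{eq:claim}
\Theta(x_0,r)\lesssim1+\Theta(x_0,2R)\qquad\text{for all }r>0\text{ with }\delta\le r\le R .
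\end{equation}

Let $r_j=\theta^jR$. Take $\Lambda_*=\Lambda$ if $x_0\in\Gamma$ and $\Lambda_*=\Lambda_1$ otherwise, and set
\[
M_j=\max\Big\{K_3,\ \max_{0\le i\le j}\Lambda_*(V(\nabla\tilde v),r_i)\Big\}.
\]
By \eqref{eq:lam}, $M_1^2\lesssim1+\Theta(x_0,2R)$.
For $j\ge1$ with $r_j\ge16p^2\delta$, let $z$ be given by lemma~\ref{lem:comp} with $r=r_j$.
If $x_0\in\Gamma$, then $z$ is a rescaled flat solution.
Otherwise $z$, or its odd reflection, is $p$-harmonic in a ball.
In each case lemma~\ref{lem:mono} gives
\[
\Lambda_*(V(\nabla z),r_{j+1})\le\max\{\Lambda_*(V(\nabla z),r_j),K_3\}.
\]
We replace $z$ by $\tilde v$ on both sides, using \eqref{eq:lam} and lemma~\ref{lem:comp}. This yields
\[
M_{j+1}\le\Big(1+P\big(r_j^{\alpha/2}+(\delta/r_j)^{1/8}\big)\Big)M_j ,
\]
where the polynomial constant $P$ does not depend on $R_0$.

We use this inequality as long as $r_j\ge P_1\delta$, where $P_1\ge16p^2$.
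The terms $r_j^{\alpha/2}+(\delta/r_j)^{1/8}$ then form two geometric series, whose sum is at most $C(R_0^{\alpha/2}+P_1^{-1/8})$.
Choose $1/R_0$ and $P_1$ polynomial and so large that this sum is at most $1/P$.
Then $M_{j+1}\le eM_1$ for all these $j$.
Every radius $r\in[\delta,R/2]$ is, up to a polynomial factor, comparable to a controlled radius $r_i\ge2r$.
Larger radii are covered trivially. This proves \eqref{eq:claim}.

For $r\ge R_0$ the energy bound gives $\Theta(x,r)\lesssim1$ at every point $x$.
Together with \eqref{eq:claim} for $R=R_0$, this shows $\Theta(x_0,r)\lesssim1$ for all $x_0\in\partial\Omega$ and all positive $r\ge\delta$.
Now let $x\in\Omega$, $t=\dist(x,\partial\Omega)$, and let $r\ge\delta$ be positive.
If $r\ge t$, then $\Theta(x,r)\le2^d\Theta(x_0,2r)\lesssim1$ for a nearest boundary point $x_0$.
If $r<\min\{t,R_0\}$, we apply \eqref{eq:claim} at $x$ with $R=\min\{t,R_0\}$, whose right side has already been bounded.

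Thus $\Theta(x,r)\lesssim1$ for all $x\in\Omega$ and all positive $r\ge\delta$.
For $\delta=0$ we conclude by Lebesgue's differentiation theorem.
For $\delta>0$ we take $r=\delta$ and use that $\nabla v$ is constant on simplices of volume at least $\delta^d/C$.
\end{proof}

\begin{remark}
The theorem also holds on a rectangle in the plane if $\Gamma$ is a union of at most three sides and $h$ vanishes at the corners.
This covers the deformation experiment in \cite{WS}.
At a corner, $D_r$ is a quarter disc, $F$ has one boundary term for each free side, and $F_0=0$.
Two reflections make $z$ $p$-harmonic, so the iteration runs with $\Lambda_1$.
In lemma~\ref{lem:almost}, the mollifier is shifted inward from free sides and outward across fixed sides.
Estimate \eqref{eq:claim} is then applied successively at corners, at points on the sides and at interior points.
\end{remark}

\section{Descent in $W^{1,\infty}$}\label{sec:infty}

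We return to the limit problem \eqref{eq:steepest} and the efficiency \eqref{eq:eff}.

\begin{theorem}\label{thm:eff}
Assume (A1)--(A3) and $\Sl>0$. With $\kappa$ and $C$ depending on the same quantities as in theorem~\ref{thm:main}, we have for all $p\ge2$
\[
\eff_p\ge\Big(\frac{\Sl}{Cp^\kappa\|\ell\|_\alpha}\Big)^{1/(p-1)}\ge1-\frac{\kappa\log p+\log(C\|\ell\|_\alpha/\Sl)}{p-1}.
\]
\end{theorem}

\begin{proof}
Let $q=p/(p-1)$. For $\varphi\in\U$ with $\|\nabla\varphi\|_\infty\le1$,
\[
\ell(\varphi)=\int_\Omega A(\nabla v_p):\nabla\varphi\le|\Omega|^{1/p}\Big(\int_\Omega|\nabla v_p|^p\Big)^{1/q}=|\Omega|^{1/p}\ell(v_p)^{1/q}.
\]
Hence $\ell(v_p)\ge\Sl\,(\Sl/|\Omega|)^{1/(p-1)}$. Now apply theorem~\ref{thm:main} and $e^{-t}\ge1-t$.
\end{proof}

\begin{remark}
The field $v_p/\|\nabla v_p\|_\infty$ is feasible for \eqref{eq:steepest}.
It attains $(1-\varepsilon)\Sl$ for an order
\[
p=O\Big(\frac1\varepsilon\log\Big(2+\frac{\|\ell\|_\alpha}{\varepsilon\Sl}\Big)\Big),
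\]
with a constant independent of the mesh.
This order does not change when the source is multiplied by a constant.
No sign condition is needed, and we do not assume that $v_p$ converges.
\end{remark}

\noindent The logarithm cannot be removed, even for a smooth shape gradient that points along the outer normal $\eta$.

\begin{theorem}\label{thm:sharp}
There are a smooth planar domain and smooth data $f=0$, $h=\hat h\,\eta$ such that, for $\delta=0$ and all large $p$,
\[
\|\nabla v_p\|_\infty\ge1+\frac{\log p}{3p},\qquad\eff_p\le1-\frac{\log p}{4p}.
\]
\end{theorem}

\begin{proof}
Choose an annular domain with $\Omega\cap([-7,7]\times[-1,2])=[-7,7]\times(0,1)$, such that the bottom of this channel is free and its top is fixed.
Take nonnegative $g\in C_c^\infty(-5,-4)$ and $H\in C_c^\infty(-\frac14,\frac14)$ with $\int g=1$ and $\int H=\frac14$.
Set $\hat h=g-H'$ on the bottom and $\hat h=0$ elsewhere.
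Since $\eta=-e_2$ on the bottom, both \eqref{eq:steepest} and \eqref{eq:vp} reduce to scalar problems. We have $v_p=-u_pe_2$, and the scalar load is
\[
\ell(u)=\int(gu+H\partial_1u)(x_1,0)\,\mathrm{d}x_1 .
\]

\emph{The limit problem.}
A feasible $u$ satisfies $u\le1$ and $\partial_1u\le1$ on the bottom, so $\Sl\le5/4$. Put
\[
U(x)=\tfrac12\big(|x+\tfrac14e_1|-|x-\tfrac14e_1|\big),\qquad b(x)=(1-|x|)_+ .
\]
The value $5/4$ is attained by
\[
u^*=\big(1-\dist(\cdot,[-5,-4]\times\{0\})\big)_++\max\{\min\{U,b\},-b\},
\]
whose two terms are $1$-Lipschitz and have disjoint supports.
On $B_{3/4}^+$ we have $u^*=U$ and $\nabla U=(n_1-n_2)/2$, where $n_1,n_2$ are unit vectors with $n_i\cdot e_2\ge x_2$.
Hence $|\nabla u^*|\le1-x_2^2/2$ there.

\emph{The numerator.}
The flux $\sigma_p=A(\nabla u_p)$ satisfies $\int\sigma_p\cdot\nabla\varphi=\ell(\varphi)$ for all $\varphi\in\U^p$.
So does the field that vanishes outside the channel and is given inside it by
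\[
\sigma=-g(x_1)e_2+1_{\{x_2<1/p\}}\big(pH(x_1),\,(1-px_2)H'(x_1)\big).
\]
Taking $\varphi=u_p$ and applying H\"older's inequality, we obtain with $q=p/(p-1)$
\begin{equation}\label{eq:num}
\ell(u_p)=\int|\sigma_p|^q\le\int|\sigma|^q\le C^{\frac1{p-1}}+(Cp)^{\frac1{p-1}}\Big(\frac14+\frac Cp\Big)=\Sl\Big(1+\frac{\log p}{5p}+O\Big(\frac1p\Big)\Big).
\end{equation}

\emph{The denominator.}
Young's inequality and \eqref{eq:num} give $\int|\sigma_p|\le\Sl+C\log p/p$.
Since $\Sl=\int\sigma_p\cdot\nabla u^*$, it follows that
\[
\int_{B_{3/4}^+}x_2^2|\sigma_p|\le C\,\frac{\log p}{p}.
\]
Testing with a fixed $\varphi\in C_c^\infty(B_{3/4})$ equal to $x_1$ on $B_{1/2}$ shows $\int_{B_{3/4}^+}|\sigma_p|\ge c>0$.
By Chebyshev's inequality, half of this mass lies in a layer of thickness $C\sqrt{\log p/p}$.
Therefore $\|\sigma_p\|_\infty\ge c'\sqrt{p/\log p}$, which means
\[
\|\nabla v_p\|_\infty\ge1+\Big(\frac12-o(1)\Big)\frac{\log p}{p}.
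\]
Together with \eqref{eq:num} and $\frac12-\frac15>\frac14$, this proves both claims.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} does not extend to all Lipschitz shapes. At a reentrant corner one can have $\eff_p=0$ for every $p$.
\end{remark}

\begin{proof}
Let $\Omega\subset\R^2$ and $\Gamma$ be symmetric in $x_2$, with $\Omega^+=\Omega\cap\{x_2>0\}$ connected.
Suppose that $\Omega\cap B_1=\{|\arg x|<\beta\}\cap B_1$ with $\pi/2<\beta<\pi$, and that both sides of the corner are free.
Take $h=0$ and $f=f_0e_1$, where $f_0\ne0$ is smooth, odd in $x_2$, nonnegative on $\Omega^+$ and zero on $B_1$.
Then $v_p=u_pe_1$ with $u_p$ odd.
Testing with the negative part of $u_p$ on $\Omega^+$ and using the strong maximum principle shows $u_p>0$ in $\Omega^+$.

Even reflection across $\arg x=\beta$ gives a positive $p$-harmonic function in a sector of opening $2\beta>\pi$.
Take a slightly smaller sector, still of opening larger than $\pi$.
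It carries a positive $p$-harmonic function $|x|^\lambda\phi(\arg x)$ with $0<\lambda<1$ that vanishes on its sides \cite{Aronsson}.
If $u_p$ were Lipschitz, comparison in $B_{1/2}$ would give $c|x|^\lambda\phi\le u_p\le C|x|$, which is impossible.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

On $C^{1,\alpha}$ shapes, $p$-harmonic descent directions are Lipschitz and come within $O(\log p/p)$ of the steepest descent.
The same holds for their finite element approximations, uniformly in the mesh size.
Thus one solve at a mesh-independent order, for instance with the algorithm of \cite{WS}, solves the limit problem to a prescribed relative accuracy in the objective.
The rate is optimal, and reentrant corners are a real obstruction.\\

\noindent We have not determined the best exponent $\kappa$; the proof of theorem~\ref{thm:sharp} shows that it is at least $1/2$ in the plane.
The results concern a single descent step, since a Lipschitz deformation need not preserve (A1).
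Nonzero Dirichlet data and the spectral norm in \eqref{eq:steepest} are not covered.

\end{document}
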